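# Activation Design Has a Ceiling: The Spectral Bias of Kernel-Regime Shallow Networks on a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the kernel regime, a shallow network with unit-norm input weights and activation $\phi$ penalizes frequency $k$ by the factor $|\hat\phi(k)|^{-2}$. This suggests that any penalty can be imposed by designing $\phi$. We study how far that holds for infinitely wide networks trained by gradient flow on inputs uniform in a ball of radius $R$, in any fixed dimension, as $k\to\infty$. Biases are either flat on the real line or uniform on a bounded interval larger than $[-R,R]$.

First, with flat biases, every nonzero square-integrable activation learns a plane wave by time $\exp((2+o(1))Rk\log k)$, even if its penalty is infinite. With bounded biases and integrable $\hat\phi\ge0$, the constant is 4. Both constants are sharp. Second, regular sub-exponential penalties are realized under flat biases, but exponential penalties are not. Their exponent is divided by an explicit arithmetic-geometric mean, which we also compute for logistic, tanh and SoftPlus networks with bounded biases. Finally, for Gaussian, Sinc and related activations, training reduces to polynomial regression of growing degree. The activation then only sets the clock, and a wave is learned from the boundary inward, behind an explicit front.

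## I. Introduction

Neural networks tend to fit low frequencies before high ones, a tendency known as *spectral bias* [2]. In the kernel regime it can be quantified, through spherical harmonics for inputs on a sphere [3], or through the Fourier transform when the biases are widely spread [4].

Sahs, Pyle, Anselmi and Patel [1], extending [5], express the implicit bias of a shallow network as a Radon seminorm. For a flat density of zero-planes, its square is proportional to
$$\int_{\mathbb R^D}|\mathbf k|^{D-1}\rho_\phi(|\mathbf k|)\,|\hat f(\mathbf k)|^2\,d\mathbf k,\qquad \rho_\phi=|\hat\phi|^{-2}.\tag{1}$$
They propose to impose a desired penalty $\rho$ by choosing $\hat\phi=\rho^{-1/2}$. Their examples include G-function activations, with penalties $\exp(ck^\nu)$, and the Sinc activation, whose penalty is infinite outside a band.

Formula (1) concerns a function on all of $\mathbb R^D$, while the loss only sees the region occupied by the data. A network may produce a high frequency in that region from cheaper low frequencies, provided it is very large elsewhere. When does it pay to do so? How strong a penalty can an activation actually enforce? What does the network learn once the design stops working?

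Classical work gives partial answers. The closest is that of Widom [6], who found the eigenvalue asymptotics of convolution operators on an interval. Our division into sub-exponential, exponential and super-exponential spectra is his, and elliptic integrals already appear in his middle case. Slepian [7] treated ideal band-limiting on a ball, and the cost of oscillating faster than a band limit has been studied under the name superoscillation [8].

A separate line of work relates smooth kernels to polynomials. It covers the limit of increasingly flat kernels [9], [10], univariate Gaussian interpolation [11], and one-sided bounds for smooth kernels and analytic networks [12], [13]. To our knowledge, none of this work gives sharp learning times for multivariate networks, or says where in the domain a frequency is learned. Bounded biases, which are used in the kernel-regime experiments of [1], also destroy the translation invariance on which [6] and [7] rely.

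**Main Contributions.** Our results concern infinite width, unit-norm weights and uniform inputs on a ball.

- We prove a sharp ceiling on the time needed to learn a frequency. It holds for all nonzero square-integrable activations under flat biases, and for all nonzero integrable $\hat\phi\ge0$ under bounded biases (Section III-A).
- We show that regular sub-exponential designs are realized under flat biases, and we find the exact shortfall for exponential designs. For the logistic family we also find it under bounded biases. The answers do not depend on the dimension (Section III-B).
- We show that a class of super-exponential activations all learn the same polynomial spaces in the same order. With bounded biases and $D\ge2$, this is not the order of degree (Section III-C).
- For that class, we find the limiting shape of a partly learned wave (Section III-D).

Proofs are in the Appendix.

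## II. The Effective Penalty

### A. Networks and Training

Fix $D\ge1$ and $0<R<B\le\infty$. Let $\Omega\subset\mathbb R^D$ be the centered ball of radius $R$, and let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on $\Omega$. In the parameterization of [1], an infinitely wide network is
$$f_c(x)=\int_{\mathbb S^{D-1}}\int_{-B}^{B}c(\xi,\gamma)\,\phi(\langle\xi,x\rangle-\gamma)\,d\gamma\,d\xi ,$$
where $d\xi$ is the uniform probability measure. Its cost is $\|c\|_2^2$.

The case $B=\infty$ is the flat density behind (1), and there we always assume $\phi\in L^2(\mathbb R)$. The case $B<\infty$ is uniform initialization of the biases; normalizing their density would only rescale time. We write $\hat\phi(\omega)=\int\phi(z)e^{-i\omega z}dz$ and allow complex targets by linearity.

Let $\Phi c=f_c|_\Omega$. Gradient flow on $\frac12\|f_c-y\|^2$, started at $c=0$, outputs $S_ty$ at time $t$, where $S_t=I-e^{-t\Phi\Phi^*}$. For $\lambda\ge0$ we have $(1-e^{-t\lambda})^2\le t\lambda$ and $\lambda e^{-2t\lambda}\le1/t$. The spectral theorem therefore gives
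$$S_ty=f_c\quad\text{for some $c$ with }\|c\|_2\le\sqrt t\,\|y\|,\tag{2}$$
$$\|y-S_ty\|\le\|y-f_c\|+\|c\|_2/\sqrt t\quad\text{for every }c.\tag{3}$$

### B. The Price of a Frequency

Let $e_k(x)=e^{ikx_1}$. We call a function $\Lambda(k)\to\infty$ the *effective exponent* if, for each $\varepsilon\in(0,1)$,

- $\|e_k-S_te_k\|\to0$ when $t=e^{(1+\varepsilon)\Lambda(k)}$, and
- $\liminf_{k\to\infty}\|e_k-S_te_k\|>0$ when $t=e^{(1-\varepsilon)\Lambda(k)}$.

This determines $\Lambda$ to leading order. By (2) and (3), it is equivalently the threshold on $\log\|c\|_2^2$ for fitting $e_k$ with vanishing error. A design is *realized* if $\Lambda(k)\sim\log\rho_\phi(k)$.

## III. Limits of Activation Design

### A. A Ceiling

Set $b=2$ if $B=\infty$, and $b=4$ if $B<\infty$.

**Theorem 1.** *Let $\phi\neq0$. If $B=\infty$, assume only that $\phi\in L^2$. If $B<\infty$, assume that $\hat\phi$ is a nonnegative integrable function. For every $\varepsilon>0$, at time $t=M^{(b+\varepsilon)M}$,*
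$$\sup\{\|y-S_ty\|:\ y\text{ a polynomial of degree at most }M,\ \|y\|\le1\}\to0\qquad(M\to\infty).$$
*Consequently $\|e_k-S_te_k\|\to0$ at time $t=\exp((b+\varepsilon)Rk\log k)$.*

No activation in these classes can forbid high frequencies, or enforce a penalty $\exp(k^{1+\delta})$ with $\delta>0$. Corollary 5 below shows that the Sinc activation attains both values of $b$.

### B. Sub-exponential and Exponential Penalties

Below exponential growth, a regular design works as intended.

**Theorem 2.** *Let $B=\infty$, and let $|\hat\phi(\omega)|=e^{-Q(|\omega|)}$ for large $|\omega|$. Suppose that $Q$ is nondecreasing, $Q(k)/k$ decreases to $0$, and $Q(k)/\log k\to\infty$. Then $\Lambda(k)=\log\rho_\phi(k)$.*

The classical smooth activations have $\log\rho_\phi(k)\sim2ak$ for some $a>0$, and already deviate from their design. Let AGM denote the arithmetic-geometric mean, and put $\tanh\infty=1$.

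**Theorem 3.** *Let $a>0$, and suppose that one of the following holds.*

*(a) $B=\infty$, $\hat\phi$ is continuous and nowhere zero, and $-\log|\hat\phi(\omega)|\sim a|\omega|$.*

*(b) $B<\infty$, and some derivative of $\phi$ is a nonzero multiple of some derivative of $\tanh(\pi z/2a)$.*

*Then, in every dimension,*
$$\Lambda(k)=\frac{2ak}{\mathsf G},\qquad \mathsf G=\operatorname{AGM}\Big(\coth\frac{\pi R}{2a},\ \tanh\frac{\pi B}{2a}\Big)>1 .$$

Case (a) includes the Cauchy and Hyperbolic Secant activations. Case (b) includes tanh, Logistic, Logistic Bump, SoftPlus and Power SoftPlus. For the standard logistic function ($a=\pi$) with $R=1$ and $B=2$, the designed exponent is about $6.28k$ and the effective one is about $4.58k$.

The dimension drops out because every neuron, suitably translated in time, solves the wave equation. Evolving a fit of $e_k$ by that equation and observing it near the origin produces a univariate fit of $\cos ks$, at no greater cost.

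### C. Super-exponential Penalties

Say that $\phi$ has *order* $\nu\in(1,\infty]$ if $\hat\phi$ is real and even and, for some $C$,
$$C^{-1}e^{-C|\omega|^\nu}\le\hat\phi(\omega)\le Ce^{-|\omega|^\nu/C}\qquad(\nu<\infty),$$
$$C^{-1}\mathbf 1_{|\omega|\le1/C}\le\hat\phi(\omega)\le C\,\mathbf 1_{|\omega|\le C}\qquad(\nu=\infty).$$
Gaussian and Wavepacket have order 2, the G-functions of [1] give the higher integer orders, and Sinc and Squared Sinc have order $\infty$. Put $\beta=1-1/\nu$.

Let $Y$ range over a real orthonormal basis of spherical harmonics, viewed as homogeneous polynomials, and write $\ell$ for the degree of $Y$. The *monomials* $|x|^{n-\ell}Y(x)$, with $n-\ell\in\{0,2,4,\dots\}$, form a basis of the polynomials. Give each monomial the *weight*
$$n\quad\text{if }B=\infty,\qquad\qquad 2n-\ell\quad\text{if }B<\infty .$$
Let $V_M$ be the span of the monomials of weight at most $M$. Let $\Pi_M$ be the orthogonal projection onto $V_M$, that is, least-squares regression on $V_M$.

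**Theorem 4.** *Let $\phi$ have order $\nu$. If $B<\infty$, it may instead be the odd antiderivative of a function of order $\nu$, as Erf is. Define $M$ by $t=M^{2\beta M}$. For every $\varepsilon\in(0,1)$, as $t\to\infty$,*
$$\|(I-S_t)\,\Pi_{(1-\varepsilon)M}\|_{\rm op}\to0,\qquad \|S_t\,(I-\Pi_{(1+\varepsilon)M})\|_{\rm op}\to0 .$$

For every target, the components of weight below $(1-\varepsilon)M$ have been learned and those beyond $(1+\varepsilon)M$ have not. The activation enters only through the relation between $t$ and $M$.

The weight $2n-\ell$ has a simple origin. To isolate $z^n$ from a bounded range of translates, the network must cancel all lower powers, which doubles the exponent of the cost. Averaging over directions against $Y$ removes the first $\ell$ powers for free.

Theorem 4 also gives the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $\Phi\Phi^*$. Since $\dim V_M\sim 2M^D/(b\,D!)$, the min-max principle yields
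$$-\log\lambda_N\sim\frac{2\beta}{D}\Big(\frac b2\,D!\,N\Big)^{1/D}\log N .$$
For $D=1$ and $B=\infty$ this recovers the rate in [6].

### D. The Shape of a Partly Learned Wave

Write $x=(x_1,x_\perp)$, and define
$$h(x)=\sqrt{R^2-x_1^2}\quad(B=\infty),\qquad h(x)=2\sqrt{R^2-x_1^2}-|x_\perp|\quad(B<\infty).$$

**Corollary 5.** *Under the assumptions of Theorem 4, fix $\alpha>0$ and let $t=\exp(2\beta\alpha\,k\log k)$. Then*
$$\big\|S_te_k-\mathbf 1_{\{h<\alpha\}}\,e_k\big\|\to0 .$$
*In particular $\Lambda(k)=b\beta Rk\log k$.*

A Fourier multiplier would raise the amplitude of the wave everywhere at once. Here the wave appears at full amplitude near the poles $x_1=\pm R$ and spreads inward. Table I collects the exponents.

**Table I.** Leading-order exponents. A dash marks a case not treated here.

| Activation | Designed, $\log\rho_\phi(k)$ | Effective, $B=\infty$ | Effective, $B<\infty$ |
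|---|---|---|---|
| $\hat\phi=e^{-\lvert\omega\rvert^\nu}$, $0<\nu<1$ | $2k^\nu$ | $2k^\nu$ | – |
| Cauchy, Hyperbolic Secant | $2ak$ | $2ak/\mathsf G$ | – |
| Logistic, tanh, SoftPlus | $2ak$ | – | $2ak/\mathsf G$ |
| Gaussian, Wavepacket | $\sigma^2k^2$ | $Rk\log k$ | $2Rk\log k$ |
| Erf | $\sigma^2k^2$ | – | $2Rk\log k$ |
| G-function of order $\nu$ | $ck^\nu$ | $2(1-1/\nu)Rk\log k$ | $4(1-1/\nu)Rk\log k$ |
| Sinc, Squared Sinc | $\infty$ | $2Rk\log k$ | $4Rk\log k$ |

## IV. Discussion

Our results do not contradict (1). They mark the range in which $\rho_\phi(k)$ can be read as the price of learning frequency $k$ on a ball. Among the regular penalties considered here, that range ends at exponential growth. For activations of order $\nu>1$, the order of learning depends on whether the biases are bounded, and no longer on the activation.

The results are asymptotic, and in the super-exponential case they require $\log k$ to be large. We have not treated finite samples, finite width, or weights of varying norm. We also leave open the shape of the front for exponential penalties, and whether the bounded-bias ceiling holds when $\hat\phi$ has an arbitrary phase.

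## References

[1] J. Sahs, R. Pyle, F. Anselmi, and A. Patel, "The spectral bias of shallow neural network learning is shaped by the choice of non-linearity," arXiv:2503.10587, 2025.

[2] N. Rahaman et al., "On the spectral bias of neural networks," *ICML*, 2019.

[3] R. Basri, D. Jacobs, Y. Kasten, and S. Kritchman, "The convergence rate of neural networks for learned functions of different frequencies," *NeurIPS*, 2019.

[4] T. Luo, Z. Ma, Z.-Q. J. Xu, and Y. Zhang, "On the exact computation of linear frequency principle dynamics and its generalization," *SIAM J. Math. Data Sci.*, vol. 4, 2022.

[5] H. Jin and G. Montúfar, "Implicit bias of gradient descent for mean squared error regression with two-layer wide neural networks," *JMLR*, vol. 24, 2023.

[6] H. Widom, "Asymptotic behavior of the eigenvalues of certain integral equations. II," *Arch. Rational Mech. Anal.*, vol. 17, 1964.

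[7] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis and uncertainty IV," *Bell Syst. Tech. J.*, vol. 43, 1964.

[8] P. Ferreira and A. Kempf, "Superoscillations: faster than the Nyquist rate," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[9] T. Driscoll and B. Fornberg, "Interpolation in the limit of increasingly flat radial basis functions," *Comput. Math. Appl.*, vol. 43, 2002.

[10] S. Barthelmé and K. Usevich, "Spectral properties of kernel matrices in the flat limit," *SIAM J. Matrix Anal. Appl.*, vol. 42, 2021.

[11] R. Platte and T. Driscoll, "Polynomials and potential theory for Gaussian radial basis function interpolation," *SIAM J. Numer. Anal.*, vol. 43, 2005.

[12] M. Belkin, "Approximation beats concentration? An approximation view on inference with smooth radial kernels," *COLT*, 2018.

[13] J.-G. Attali, "Analytic regularity and approximation limits of coefficient-constrained shallow networks," arXiv:2601.04914, 2026.

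[14] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[15] F. Dai and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[16] J. Cheeger, M. Gromov, and M. Taylor, "Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds," *J. Differential Geom.*, vol. 17, 1982.

[17] N. I. Akhiezer, *Elements of the Theory of Elliptic Functions*. AMS, 1990.

[18] N. Hale and L. N. Trefethen, "New quadrature formulas from conformal maps," *SIAM J. Numer. Anal.*, vol. 46, 2008.

## Appendix

Throughout, $0<\varepsilon<1$. Constants $C$ may depend on fixed parameters such as $\phi,D,R,B,\varepsilon$, but not on $k$, $M$ or the indices of a monomial.

### A. Building Polynomials

Given $\nu$ and a large $M$, put
$$\kappa=M^{1/\nu},\qquad q=M/\kappa=M^\beta .$$
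We write $X\lesssim X'$ for $X\le e^{CM}X'$. Thus fixed powers of $M$ are $\lesssim1$, and $X\lesssim q^{-\varepsilon M}$ implies $X\to0$. We use freely that $m!\ge(m/e)^m$ and $(M/m)^m\le e^M$.

We need two standard facts.

*Remez inequality* [14]. If $E\subset\mathbb R$ is a fixed bounded set of positive measure, the coefficients of a polynomial $p$ of degree at most $2M$ are $\lesssim\|p\|_{L^2(E)}$. Apply this to the radial factor of each $Y$. It follows that a $D$-variate polynomial $y$ of degree at most $2M$ has monomial coefficients $\lesssim\|y\|$.

*Funk–Hecke formula* [15]. If $n-\ell=2j\ge0$, then
$$\int Y(\xi)\langle\xi,x\rangle^n d\xi=\theta_{\ell,n}|x|^{n-\ell}Y(x),\qquad \theta_{\ell,n}=\frac{n!\,\Gamma(D/2)}{2^n\,j!\,\Gamma(\ell+j+D/2)}\in[(2D)^{-n},1].\tag{4}$$
For all other $n$ the integral vanishes.

**Lemma 1.** *Let $V$ be spanned by some monomials of degree at most $M$. Suppose that for each of them there is a univariate $c$, supported in $[-B,B]$, with $\|c\|_2\lesssim H$ and*
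$$(\phi*c)(z)=z^n+(\text{a polynomial of degree}<\ell)+\mathrm{err}(z),\qquad\|\mathrm{err}\|_{L^2(-R,R)}\lesssim\eta .$$
*Then $\|y-S_ty\|\lesssim\eta+H/\sqrt t$ for all $y\in V$ with $\|y\|\le1$.*

*Proof.* The projection $\langle\xi,x\rangle$ of a uniform point of $\Omega$ has bounded density. By (4), the coefficient function $Y(\xi)c(\gamma)/\theta_{\ell,n}$ therefore represents the monomial with error $\lesssim\eta$. The target $y$ combines $O(M^D)$ monomials with coefficients $\lesssim1$. Now apply (3). ∎

**Lemma 2.** *Let $E$ be a fixed bounded set of positive measure, at positive distance from $0$. Let $U\ge0$ satisfy $U\gtrsim1$ on $\kappa E$ and*
$$\int|\omega|^mU(\omega)\,d\omega\le C^{m+1}m^{m/\nu}\qquad(m=0,1,\dots).\tag{5}$$
*Let $0\le r\le n\le M$ be integers with $r$ even. There is a polynomial $p=\sum_jp_j\omega^j$ of degree at most $n-r+\varepsilon M$, with $|p_j|\lesssim q^n\kappa^{-j}$, such that*
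$$\mathcal F^{-1}[pU](z)=z^n+(\text{a polynomial of degree}<r)+\mathrm{err}(z),\qquad\sup_{[-R,R]}|\mathrm{err}|\lesssim q^{-\varepsilon M}.$$

*Proof.* Let $d=n-r+\lfloor\varepsilon M\rfloor$ and $\langle p,p'\rangle_U=\frac1{2\pi}\int p\,\overline{p'}\,\omega^rU\,d\omega$. For $p$ of degree at most $d$, the Remez inequality applied to $p(\kappa\,\cdot)$ gives
$$|p_j|\lesssim\kappa^{-j-r/2}\|p\|_U .\tag{6}$$
Choose the $p$ of degree at most $d$ for which $\langle p,\omega^j\rangle_U=n!\,i^{-n}\delta_{j,n-r}$ for $0\le j\le d$. Then $\|p\|_U^2\le n!\,|p_{n-r}|$, so (6) gives $\|p\|_U\lesssim q^n\kappa^{r/2}$. A second use of (6) gives the bound on $p_j$.

By (5), $\mathcal F^{-1}[pU]$ is entire. For $m\ge r$, its $m$th Taylor coefficient is $i^m\langle p,\omega^{m-r}\rangle_U/m!$. This equals $\delta_{mn}$ when $m\le n+\varepsilon M$. For larger $m$, Cauchy–Schwarz and (5) show that its modulus is
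$$\lesssim q^n\kappa^{r/2}\,C^m m^{(m-r/2)/\nu-m}=q^n(C/q)^m(M/m)^{\beta m+r/(2\nu)}\lesssim q^n(C/q)^m .$$
The last step uses $0\le\beta m+r/(2\nu)\le m$. Summing over $m>n+\varepsilon M$ bounds the error. ∎

### B. The Ceiling

*Proof of Theorem 1.* Take $\nu=\infty$, so that $\kappa=1$ and $q=M$.

Let $B=\infty$. Since $\phi\ne0$, there is a set $E$ as in Lemma 2 on which $|\hat\phi|$ is bounded below. Apply the lemma with $U=\mathbf 1_E$ and $r=0$, and set $\hat c=p\mathbf 1_E/\hat\phi$. For each $n\le M$ we obtain
$$\|c\|_2\lesssim M^M,\qquad\sup_{[-R,R]}|\phi*c-z^n|\lesssim M^{-\varepsilon M}.\tag{7}$$
By Lemma 1, the residual at time $t=M^{(2+2\varepsilon)M}$ is $\lesssim M^{-\varepsilon M}$.

Let $B<\infty$. Obtain $c$ from (7) for the activation $\psi=\mathcal F^{-1}[\hat\phi^{1/2}]\in L^2$. Let $\Psi c$ denote the restriction of $\psi*c$ to $(-R,R)$. Then $T=\Psi\Psi^*$ is the operator on $L^2(-R,R)$ with kernel $\phi(z-\gamma)$. Put $\tau=M^{-(1+\varepsilon)M}$ and $c_1=(T+\tau^2)^{-1}\Psi c$. Since $\|(T+\tau^2)^{-1}\Psi\|_{\rm op}\le1/\tau$,
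$$\|c_1\|_2\lesssim M^{(2+\varepsilon)M},\qquad\|Tc_1-\Psi c\|_2=\tau^2\|c_1\|_2\lesssim M^{-\varepsilon M}.$$
The function $c_1$ is supported in $[-R,R]$, and $Tc_1=\phi*c_1$ there. So Lemma 1 gives a vanishing residual at $t=M^{(4+4\varepsilon)M}$. Renaming $\varepsilon$ proves the first claim.

For the second claim, a contour shift bounds the $j$th cosine coefficient of $e^{ikR\cos w}$ by $2e^{kR\sinh v-jv}$, for any $v>0$. Choose $v$ with $\sinh v<(1+\varepsilon)v$. The Chebyshev expansion of $e^{ikz}$ on $[-R,R]$, truncated at degree $M=(1+\varepsilon)Rk$, then has uniform error tending to $0$. Apply the first claim to this polynomial in $x_1$, and rename $\varepsilon$ again. ∎

### C. Super-exponential Penalties

*Proof of Theorem 4.* Here $\sqrt t=q^M$. Suppose first that $\phi$ has order $\nu$. Then $\hat\phi$ satisfies (5), and $\hat\phi\gtrsim1$ on $\kappa E$ for a suitable fixed interval $E$ as in Lemma 2.

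*Low weights are learned.* Fix a monomial of weight at most $(1-\varepsilon)M$. We use Lemma 2 with $\varepsilon/2$ in place of $\varepsilon$.

If $B=\infty$, take $U=\mathbf 1_{\kappa E}$, $r=0$ and $\hat c=pU/\hat\phi$. Then $\|c\|_2\lesssim q^n$.

If $B<\infty$, let $J=\lceil M\rceil$, and let $\psi$ be the convolution of $2J$ uniform probability densities on $[-B/2J,B/2J]$. It is supported in $[-B,B]$, and $\|\psi^{(j)}\|_2\lesssim M^j$ for $j<2J$. Also $0\le\hat\psi\le1$, and $\hat\psi\gtrsim1$ on $\kappa E$ because $\kappa=o(M)$. Take $U=\hat\phi\hat\psi$, let $r$ be the even member of $\{\ell-1,\ell\}$, and set $\hat c=p\hat\psi$. Then $c$ is a combination of derivatives of $\psi$, and
$$\|c\|_2\lesssim q^n\sum_{j\le n-r+\varepsilon M/2}(M/\kappa)^j\lesssim q^{2n-\ell+\varepsilon M/2}.$$

In both cases Lemma 1 applies with $H=q^{(1-\varepsilon/2)M}$ and $\eta=q^{-\varepsilon M/2}$. This proves the first limit.

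*High weights are not learned.* Since $S_t$ is self-adjoint, it suffices to show that $f=S_ty$ is close to $V_{(1+\varepsilon)M}$, uniformly over $\|y\|\le1$. We have $\|f\|\le1$, and by (2), $f=f_c$ with $\|c\|_2\le q^M$.

For a univariate $c_0$, Cauchy–Schwarz and (5) bound the Taylor coefficients $g_n$ of $g=\phi*c_0$:
$$|g_n|\le\frac1{2\pi\,n!}\int|\omega|^n\hat\phi\,|\hat c_0|\le C^{n+1}n^{-\beta n}\|c_0\|_2\lesssim(C/q)^n\|c_0\|_2 .\tag{8}$$
Apply this to each $c(\xi,\cdot)$ and integrate over $\xi$. The Taylor terms of $f$ of degree above $(1+\varepsilon)M$ then have absolute sum $\lesssim q^{-\varepsilon M}$ on $\Omega$. This settles the case $B=\infty$.

Let $B<\infty$. By the same bound, the Taylor polynomial of $f$ of degree $\lfloor 2M\rfloor$ is $o(1)$-close to $f$, so its monomial coefficients are $\lesssim1$.

Fix $Y$ with $\ell\le2M$. Let $c_0$ be the part of $\int c(\xi,\cdot)Y(\xi)d\xi$ with the parity of $\ell$, so that $\|c_0\|_2\le q^M$. As $\phi$ is even, $g=\phi*c_0$ also has the parity of $\ell$. By (4), the coefficient of $|x|^{n-\ell}Y$ in $f$ is $\theta_{\ell,n}g_n$. Hence $|g_n|\lesssim1$ for all $\ell\le n\le2M$.

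Let $r$ now be the even member of $\{\ell,\ell+1\}$. Using (8) for $n>2M$, we get
$$\sup_{[-B,B]}|g^{(r)}|\le r!\sum_{n\ge r}|g_n|(1+B)^n\lesssim M^r .$$
Because $c_0$ is supported in $[-B,B]$, Plancherel's theorem gives
$$\frac1{2\pi}\int\omega^r\hat\phi\,|\hat c_0|^2=\Big|\int g^{(r)}\,\overline{c_0}\Big|\lesssim M^rq^M .$$
The integrand on the left is nonnegative. For $n\le2M$ with $2n-\ell>(1+\varepsilon)M$, Cauchy–Schwarz therefore yields
$$|g_n|^2\le\frac1{n!^2}\int|\omega|^{2n-r}\hat\phi\ \int\omega^r\hat\phi\,|\hat c_0|^2\lesssim M^{-2n}\kappa^{2n-r}M^rq^M=q^{M-2n+r}\lesssim q^{-\varepsilon M}.$$
There are $O(M^D)$ such monomials, each of norm $\lesssim1$. Deleting them from the Taylor polynomial changes it by $o(1)$ and leaves an element of $V_{(1+\varepsilon)M}$.

*Antiderivatives.* Let $B<\infty$, and let $\phi$ be odd with $\phi'$ of order $\nu$. In the first part, construct $c$ for $\phi'$ and use $\phi*c'=\phi'*c$. In the second part, $g'=\phi'*c_0$, so the final bound in (8) still holds. Take $c_0$ of the opposite parity, and replace $\hat\phi$, $g^{(r)}$ and $|\omega|^{2n-r}$ by $\widehat{\phi'}$, $g^{(r+1)}$ and $|\omega|^{2n-2-r}$. These changes cost only fixed powers of $M$. ∎

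*Proof of Corollary 5.* For each $Y$, orthogonalize the monomials $|x|^{n-\ell}Y$ in order of increasing $n$. This gives the standard orthogonal polynomial basis of $L^2(\Omega)$ [15], in which every $\Pi_M$ is diagonal. Its members are joint eigenfunctions of
$$\mathcal D=-\nabla\cdot\big((R^2I-xx^\top)\nabla\big),\qquad\mathcal J=-\sum_{j<m}(x_j\partial_m-x_m\partial_j)^2,$$
with eigenvalues $n(n+D)$ and $\ell(\ell+D-2)$. We regard both as self-adjoint operators, diagonal in this basis.

Let $\mathcal D_k\psi=k^{-2}\bar e_k\mathcal D(e_k\psi)$, and define $\mathcal J_k$ likewise. For smooth $\psi$ supported in the interior of $\Omega$,
$$\mathcal D_k\psi\to(R^2-x_1^2)\psi,\qquad\mathcal J_k\psi\to|x_\perp|^2\psi\qquad\text{in }L^2 .$$
Such $\psi$ are dense and the limiting operators are bounded, so the resolvents converge strongly. All joint spectra lie in the cone $\{(u,v):0\le v\le u\}$. By the Stone–Weierstrass theorem, $F(\mathcal D_k,\mathcal J_k)$ converges strongly to multiplication by $F(R^2-x_1^2,|x_\perp|^2)$, for every continuous $F$ on the cone vanishing at infinity.

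In terms of the joint eigenvalue $(u,v)$, the weight divided by $k$ is $\sqrt u$ if $B=\infty$, and $2\sqrt u-\sqrt v$ if $B<\infty$, up to a uniform $O(1/k)$. These functions have compact sublevel sets in the cone, and the level sets of $h$ are null. Squeezing indicators between continuous functions gives
$$\|\Pi_{\alpha'k}e_k-\mathbf 1_{\{h<\alpha'\}}e_k\|\to0\qquad\text{for each }\alpha'>0 .$$
Our choice of $t$ gives $M\sim\alpha k$. By Theorem 4,
$$\|S_te_k-\Pi_{(1-\varepsilon)M}e_k\|\le\|(\Pi_{(1+\varepsilon)M}-\Pi_{(1-\varepsilon)M})e_k\|+o(1).$$
Letting $k\to\infty$ and then $\varepsilon\to0$ proves the limit. The value of $\Lambda$ follows because $h$ is continuous with maximum $bR/2$. ∎

### D. Reduction to One Dimension

Under the assumptions of Theorems 2 and 3, all networks are smooth. Part (ii) of the next lemma uses finite propagation speed in the manner of [16].

**Lemma 3.** *(i) Let $c$ be univariate and supported in $[-B,B]$, with $|(\phi*c)(s)-e^{iks}|\le\eta$ on $[-R,R]$. For $k\ge1$, some network with coefficient norm at most $Ck^{D-1}\|c\|_2$ is within $\eta+R/k$ of $e_k$.*

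*(ii) Let $0<\delta<R$. For every network $f_c$ there is a univariate $\tilde c$, supported in $[-B-\delta,B+\delta]$ and with $\|\tilde c\|_2\le\|c\|_2$, such that the even part $g$ of $\phi*\tilde c$ satisfies*
$$|g(s)-\cos ks|\le(R/\delta)^{D/2}\,\|f_c-e_k\|\qquad(|s|\le R-\delta).$$

*Proof.* (i) Average $(\phi*c)(\langle\xi,x\rangle)$ over the cap of radius $k^{-2}$ around the first coordinate vector.

(ii) Let $g_\xi=\phi*c(\xi,\cdot)$. The function
$$u(x,s)=\frac12\int\big[g_\xi(\langle\xi,x\rangle+s)+g_\xi(\langle\xi,x\rangle-s)\big]d\xi-e_k(x)\cos ks$$
solves the wave equation with $u(\cdot,0)=f_c-e_k$ and $\partial_su(\cdot,0)=0$. For $|x|<\delta$ and $|s|\le R-\delta$, finite propagation speed gives
$$u(\cdot,s)=\cos\big(s\sqrt{-\nabla^2}\big)\big[(f_c-e_k)\mathbf 1_\Omega\big].$$
This operator is a contraction on $L^2(\mathbb R^D)$. Hence the average of $u(x,s)\bar e_k(x)$ over $|x|<\delta$ has modulus at most $(R/\delta)^{D/2}\|f_c-e_k\|$. That average equals $g(s)-\cos ks$ if we set
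$$\tilde c(\gamma)=\operatorname*{avg}_{|x|<\delta}\ \bar e_k(x)\int c(\xi,\gamma+\langle\xi,x\rangle)\,d\xi .$$
Minkowski's inequality bounds $\|\tilde c\|_2$. ∎

**Lemma 4.** *Let $z:\mathbb R\to\mathbb R$ be $C^1$, with $z(0)=0$ and $z'(0)=\sigma>0$. Along a sequence $k\to\infty$, let $G_k$ be holomorphic and bounded by $e^{L_k}\ge1$ on $|\operatorname{Im}w|\le v$, and suppose $|G_k(w)-\cos kz(w)|\le1/4$ for real $w$. Then $\liminf L_k/k\ge\sigma v$.*

*Proof.* Otherwise $L_k/(kv)\to\tau<\sigma$ along a subsequence. The three lines theorem gives $|G_k(w)|\le2e^{L_k|\operatorname{Im}w|/v}$. By Montel's theorem, a subsequence of $G_k(\zeta/k)$ converges to an entire function $G$. It satisfies $|G(\zeta)|\le2e^{\tau|\operatorname{Im}\zeta|}$, and $|G(\zeta)-\cos\sigma\zeta|\le1/4$ on $\mathbb R$.

Shifting the contour upward shows that the mean of $G(\zeta)e^{i\sigma\zeta}$ over $[-T,T]$ tends to $0$ as $T\to\infty$. The mean of $\cos(\sigma\zeta)e^{i\sigma\zeta}$ tends to $1/2$. This is a contradiction. ∎

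*Proof of Theorem 2.* The function $e^{iks}\sin(s/k)/(s/k)$ approaches $e^{iks}$ uniformly on $[-R,R]$ and has spectrum in $[k-1,k+1]$. It equals $\phi*c$ with $\|c\|_2\le C\sqrt k\,e^{Q(k+1)}$. Since $Q(k+1)\le(1+1/k)Q(k)$, Lemma 3(i) gives the upper bound.

For the lower bound, suppose that $\|f_c-e_k\|\to0$ along a sequence with $\|c\|_2\le e^{(1-\varepsilon)Q(k)}$. Take $g$ from Lemma 3(ii) with $\delta=R/2$, and split it at frequency $k_0=(1-\varepsilon/4)k$.

We have $Q(k_0)\ge(1-\varepsilon/4)Q(k)$, and $e^{-\varepsilon Q/2}$ is integrable at infinity. The high-frequency part is thus uniformly at most $C\|c\|_2e^{-(1-\varepsilon/4)^2Q(k)}$, which tends to $0$.

The low-frequency part is entire and bounded by $C\|c\|_2e^{k_0|\operatorname{Im}z|}$. Substitute $z=(R/2)\sin w$. Because $Q(k)=o(k)$, Lemma 4 gives $(1-\varepsilon/4)\sinh v\ge v$ for every $v>0$. This fails for small $v$. ∎

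### E. Exponential Penalties

*Proof of Theorem 3.* Rescale so that $a=\pi$, and put $\varphi(z)=\tanh(z/2)$.

*Step 1: a conformal map.* We use the elliptic map from Zolotarev's problem [17]. For $B=\infty$ it is the strip map of [18]. Let $p=\tanh(R/2)$ and $\mu=p\tanh(B/2)$. Let sn be the Jacobi function of modulus $\mu$, with quarter periods $K$ and $K'$. The following facts are standard [17].

- sn maps $\mathbb R$ onto $[-1,1]$, with $\operatorname{sn}0=0$, $\operatorname{sn}'0=1$ and $(\operatorname{sn}')^2=(1-\operatorname{sn}^2)(1-\mu^2\operatorname{sn}^2)$.
- It maps the strip $|\operatorname{Im}w|<K'$ holomorphically onto $\mathbb C\setminus\{x\in\mathbb R:|x|\ge1/\mu\}$. Its fibers there are the orbits of the group generated by $w\mapsto w+4K$ and $w\mapsto2K-w$.
- $K'=\pi/(2\operatorname{AGM}(1,\mu))$.

Thus $A:=2pK'$ equals $\pi/\mathsf G$, and we must show that $\Lambda=2Ak$. The value of $A$ is continuous in $R$ and $B$. Also $\mathsf G>1$, because $B>R$ and the AGM is at least the geometric mean.

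Define $z(w)$ near the real axis by $\varphi(z(w))=p\operatorname{sn}w$ and $z(0)=0$. It maps $\mathbb R$ onto $[-R,R]$, and $z'(0)=2p$. For real $w$, write $u=\operatorname{sn}^2w$. Since $\mu\ge p^2$,
$$|z'(w)|=2p\,\frac{\sqrt{(1-u)(1-\mu^2u)}}{1-p^2u}\le2p\,\frac{1-\mu u}{1-p^2u}\le2p .\tag{9}$$
If $B=\infty$, then $z$ extends to the whole strip and maps it into $|\operatorname{Im}z|<\pi$.

*Step 2: changing the activation in case (b).* Write $\phi^{(m)}=C_0\varphi^{(j)}$. After differentiating further, we may assume that $j\ge1$ and that $4$ divides $m$. Define
$$\Delta g(s)=\tfrac12\big[g(s+\tfrac\pi{2k})-g(s-\tfrac\pi{2k})\big],\qquad \mathcal Mg(s)=\tfrac k2\int_{-\pi/2k}^{\pi/2k}g(s+u)\,du .$$
These are convolutions with measures of total variation at most $\pi/2$. They satisfy $\mathcal Me^{\pm iks}=e^{\pm iks}$, $\Delta e^{\pm iks}=\pm ie^{\pm iks}$ and $\mathcal Mg'=k\Delta g$. Hence
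$$k^m\Delta^m\mathcal M^j\phi=C_0\,k^j\mathcal M^m\Delta^j\varphi .$$
So $\Delta^m\mathcal M^j$ turns univariate $\phi$-networks into $\varphi$-networks, fixes $\cos ks$, and commutes with reflection. Conversely, $\mathcal M^m\Delta^j$ turns $\varphi$-networks into $\phi$-networks, multiplies $e^{iks}$ by $i^j$, and annihilates constants.

Each conversion multiplies uniform errors by at most a constant, and coefficient norms by at most a fixed power of $k$. It shrinks the interval of approximation and enlarges the bias range by $O(1/k)$.

*Step 3: the lower bound.* Suppose that $\|f_c-e_k\|\to0$ along a sequence with $\|c\|_2\le e^{(1-\varepsilon)Ak}$. Apply Lemma 3(ii), followed in case (b) by Step 2. We obtain $g$ with $g(s)-\cos ks\to0$ uniformly on $|s|\le R-2\delta$. In this step, form the map of Step 1 with the parameters $R-2\delta$ and $B+2\delta$, and call the resulting constant $A_\delta$.

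In case (a), $g$ is holomorphic in $|\operatorname{Im}z|<\pi$ and bounded by $C\|c\|_2$ on each narrower strip.

In case (b), $g$ is the even part of a $\varphi$-network, and so is itself a $\varphi$-network, with biases $|\gamma|\le B+2\delta$. Each neuron satisfies
$$\varphi(z(w)-\gamma)=\frac{p\operatorname{sn}w-\varphi(\gamma)}{1-\varphi(\gamma)\,p\operatorname{sn}w}.$$
The denominator has no zero in $|\operatorname{Im}w|<K'$, because $p|\varphi(\gamma)|\le\mu$.

In both cases $g(z(w))$ extends holomorphically to that strip. By periodicity and compactness, it is bounded by $k^Ce^{(1-\varepsilon)Ak}$ on $|\operatorname{Im}w|\le v$, for each $v<K'$. Lemma 4 gives $(1-\varepsilon)A\ge2pv$, and hence $(1-\varepsilon)A\ge A_\delta$. This is false for small $\delta$.

*Step 4: the upper bound.* The function $e^{ikz(w)}$ has the symmetries of sn, so it has a cosine expansion
$$e^{ikz(w)}=\sum_{n\ge0}d_n\cos\big(\omega_n(w-K)\big),\qquad\omega_n=\frac{n\pi}{2K},\quad|d_n|\le2 .$$
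By (9), for some small $v>0$ we have $|\operatorname{Im}z(w)|\le2p(1+\varepsilon)v$ whenever $|\operatorname{Im}w|\le v$. A contour shift then gives $|d_n|\le2e^{v(2p(1+\varepsilon)k-\omega_n)}$.

Keep the terms with $\omega_n\le2p(1+2\varepsilon)k$. The error on $\mathbb R$ is exponentially small in $k$, and the truncated sum is bounded on $|\operatorname{Im}w|<K'$ by
$$H=Ck\,e^{(1+2\varepsilon)Ak}.$$
The sum is constant on the fibers of sn, so it equals $P(p\operatorname{sn}w)$ for a holomorphic function $P$. Set $g=P\circ\varphi$. Then $|g|\le H$ in $|\operatorname{Im}z|<\pi$, and $g(s)-e^{iks}\to0$ uniformly on $[-R,R]$.

In case (b), $g$ is $2\pi i$-periodic and holomorphic off the slits $[-B,B]+i\pi(2\mathbb Z+1)$. It tends to $P(\pm1)$ as $\operatorname{Re}z\to\pm\infty$. Integrate $\frac12g(\zeta)\coth\frac{\zeta-s}2$ around rectangles exhausting the strip $|\operatorname{Im}\zeta|<\pi$. The horizontal sides cancel outside the slits, and the vertical sides contribute a constant. With boundary values taken from inside the strip,
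$$g(s)=\text{const}+\frac1{4\pi i}\int_{-B}^B\big[g(\gamma+i\pi)-g(\gamma-i\pi)\big]\varphi(s-\gamma)\,d\gamma .$$
So $g$ is a constant plus a $\varphi$-network whose coefficient function is bounded by $H$. Carry out this construction with $R+\delta$ and $B-\delta$, for small $\delta$. Then apply Step 2, which removes the constant, and Lemma 3(i).

In case (a), rescale the construction so that $g$ is bounded in a strip of half-width $\pi+2\delta$, and set $g_1(z)=g(z)e^{-z^2/k}$. This still approximates $e^{iks}$ on $[-R,R]$. Plancherel's theorem on the lines $\operatorname{Im}z=\pm(\pi+\delta)$ gives $\|e^{(\pi+\delta)|\omega|}\hat g_1\|_2\le CkH$. Since $|\hat\phi(\omega)|\ge C^{-1}e^{-(\pi+\delta)|\omega|}$, we have $g_1=\phi*c$ with $\|c\|_2\le CkH$. Apply Lemma 3(i).

In both cases the perturbed value of $A$ tends to $A$ as $\delta\to0$. Since $\varepsilon$ and $\delta$ are arbitrary, $e_k$ can be fitted with vanishing error and $\log\|c\|_2^2\le(2A+\varepsilon')k$, for every $\varepsilon'>0$. Together with Step 3, this proves $\Lambda(k)=2Ak$. ∎
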